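\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\tp}{^{\mathrm t}}
\newcommand{\R}{\mathbb R}
\newcommand{\hu}{\hat u}
\newcommand{\hK}{\hat K}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\varepsilon}

\title{Least information loss of the sequential maximum likelihood estimator
in non-umbilic curved exponential families}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stopping rules of conformal information geometry remove only the trace part of the
exponential curvature of a model. We determine how much more Fisher information can be
retained in the maximum likelihood estimator by general stopping rules. We treat curved
exponential families in discrete time in which some partial sum has a bounded density and
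the trace-free curvature has constant rank $d\ge1$. The sample size is asymptotic to $K$
times a given function of the parameter, and the loss is averaged over a compact parameter
region. Under every conformal rule the loss stays away from zero. Over all rules its least
order is exactly $K^{-1/(d+1)}$, with explicit upper and lower constants whose ratio is at
most $4$ and tends to $1$ as $d\to\infty$. The same order is optimal among all
$\sqrt K$-consistent estimators recorded with precision $K^{-1-1/(2d+2)}$, and none of
these attains it under a conformal rule. For a Wiener process whose drift lies in a closed
submanifold, an arbitrarily short delay makes the maximum likelihood estimator exactly
sufficient.
\end{abstract}

\section{Introduction}

When a sample from a curved exponential family is replaced by its maximum likelihood
estimator (m.l.e.), a part of the Fisher information is lost. For a fixed sample size and
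under regularity conditions, the loss converges to the square of the exponential curvature
(Fisher (1925), Efron (1975), Amari (1982)). The reason is that the observed information
fluctuates, and the m.l.e.\ does not record the fluctuation.

For a scalar parameter one can suppress the fluctuation by sampling until the observed
information reaches a given level. Grambsch (1983) studied this rule, and Takeuchi and
Akahira (1988) showed that sequential sampling eliminates the curvature term from the
second-order variance. For a vector parameter the observed information is a matrix, and a
smooth stopping boundary controls only one of its components. Okamoto, Amari and Takeuchi
(1991) identified the effect of such a boundary with a conformal transformation, which
cannot remove the trace-free part of the curvature. Accordingly Kumon, Takemura and
Takeuchi (2011) assume in their covariance minimization theorem that this part vanishes,
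that is, that the model is totally $e$-umbilic. The same condition appears in their work
on sequential tests (2014). It is a restrictive one: the von Mises--Fisher model satisfies
it, but a pair of such models observed in parallel does not.

We ask how much of the lost information can be recovered without umbilicity, when the
estimator is kept as it is and the stopping rule is free. Let $d\ge1$ be the rank of the
trace-free curvature, assumed constant, and let the sample size be asymptotic to $K\nu(u)$
at the parameter $u$. Under a bounded density condition we prove that
\begin{align*}
\text{the least average information loss of the m.l.e.\ is of order } K^{-1/(d+1)},
\end{align*}
whereas conformal rules leave a loss bounded away from zero. Thus the trace-free curvature
does not prevent the recovery of information. Its rank determines the rate, and the product
of its singular values determines the constant within a factor depending only on $d$. The
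criterion throughout is Fisher information. We do not claim that the new rules reduce the
covariance of the m.l.e.

The rule continues sampling until the observed information matrix is close to a target
read from a table indexed by the m.l.e. This uses two ideas from other fields. Sampling
until a fixed function of the output agrees with a message is the rejection method of
steganography (Hopper, Langford and von Ahn (2002)). A lower bound by balls and an upper
bound by a random codebook are the method of Zador (1982) in vector quantization, and his
density functional reappears in our constants. We also recall that Efron (1975) found a
trinomial model in which the curvature formula for the loss fails because of discreteness.
Our density condition excludes that mechanism.

Known facts are stated as a proposition and new results as theorems. Section 2 fixes the
model and the loss, and Section 3 expresses the score through the observed information.
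Section 4 proves the lower bound, and Section 5 constructs rules attaining its order.
Section 6 compares them with arbitrary estimators of finite precision, and Section 7 treats
continuous time. Examples are given in Section 8, and remaining questions in Section 9.

\section{Preliminaries}

Let $X_1,X_2,\dots$ be independent random vectors in $\R^n$ with the common density
\begin{align*}
\exp\{\theta(u)\cdot x-\psi(\theta(u))\},\qquad u\in U,
\end{align*}
with respect to a $\sigma$-finite measure. Here $U\subset\R^m$ is open and homeomorphic to
$\R^m$, and $\theta$ is a smooth embedding of $U$ into the interior of the natural
parameter space of a minimal exponential family. We write $S_t=X_1+\dots+X_t$,
$l_t(u)=\theta(u)\cdot S_t-t\psi(\theta(u))$ and
\begin{align*}
\eta(u)=E_u[X_1],\quad G(u)=\mathrm{Cov}_u[X_1],\quad
B(u)=\frac{\partial\theta}{\partial u},\quad g(u)=B\tp GB .
\end{align*}
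Then $\partial\eta/\partial u=GB$, and $g$ is the Fisher metric. We choose a smooth
$n\times(n-m)$ matrix $N(u)$ with $B\tp N=0$ and $N\tp G^{-1}N=I$. Matrices carry the
Frobenius norm, $\varphi_\Sigma$ is the centered normal density with covariance $\Sigma$,
and $c,C$ are positive constants independent of $K$ which may change from line to line.

In orthonormal frames the exponential curvature is the linear map
\begin{align*}
H(u)w=g^{-1/2}\big[\partial_a\partial_b\theta\cdot Nw\big]_{a,b}\,g^{-1/2}
=(h(u)\cdot w)I+H^\circ(u)w,\qquad \mathrm{tr}\,H^\circ w=0,
\end{align*}
from $\R^{n-m}$ to the symmetric $m\times m$ matrices. The trace-free part $H^\circ$ is
the conformal $1$-Euler--Schouten curvature $K^{(1)}_{ab\kappa}$ of Kumon, Takemura and
Takeuchi (2011). In Sections 2--6 we assume the following.
\begin{quote}
(A1) For some $q$, the sum $S_q$ has a Lebesgue density which is bounded uniformly for $u$
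in each compact set.

(A2) $H^\circ(u)$ has constant rank $d\ge1$. In particular $m\ge2$.
\end{quote}
For a large parameter $K$ we put
\begin{align}
\label{eq:kp}
k=d+1,\qquad p=\frac2k\le1,\qquad \eps=K^{-1/(2k)},
\end{align}
so that $\eps^k\sqrt K=1$ and $K^{-1/2}=o(\eps)$.

We fix a continuous probability density $\rho$ with compact support $U_0\subset U$, and an
open set $U_1\supset U_0$ with compact closure in $U$. For small $r_0>0$ the map
$(u,x)\mapsto\eta(u)+N(u)x$ is a diffeomorphism on a neighborhood of the closure of
$U_1\times\{|x|<r_0\}$. We call the image of $U_1\times\{|x|<r_0\}$ the tube. When $S_t/t$
lies in the tube, the m.l.e.\ $\hu_t$ and the ancillary coordinate $w_t$ are given by
\begin{align}
\label{eq:coord}
S_t=t\eta(\hu_t)+N(\hu_t)w_t .
\end{align}
Outside the tube $\hu_t$ may be any Borel function of $S_t/t$, for instance a global
maximizer of the likelihood when one exists.

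\begin{definition}
Let $\nu$ be a smooth positive function on $U$. A family $\tau=\tau_K\ge1$ of possibly
randomized stopping times has gauge $\nu$ if, for every $u\in U_0$, $E_u[\tau]<\infty$ and
$\tau/K\to\nu(u)$ in $P_u$-probability. It is conformal if moreover
\begin{align*}
\tau=K\tilde\nu(S_\tau/\tau)+O_p(1)\qquad\text{under every }P_u,\ u\in U_0,
\end{align*}
for a smooth function $\tilde\nu$ defined near $\eta(U)$ with $\tilde\nu\circ\eta=\nu$.
\end{definition}

The conformal rules include fixed sample sizes and the rules in Section 6 of Kumon,
Takemura and Takeuchi (2011).

The normalized score is $\sigma_t(u)=g(u)^{-1/2}B(u)\tp(S_t-t\eta(u))$. For a statistic
$T$ of the stopped sample, the information loss and its average are
\begin{align*}
\Delta_K(u;T)=E_u\big|\sigma_\tau(u)-E_u[\sigma_\tau(u)\mid T]\big|^2,\qquad
L_K(T)=\int\Delta_K(u;T)\rho(u)\,du .
\end{align*}
Thus $\Delta_K=\mathrm{tr}\,g^{-1}(E_u[\tau]g-g_T)$, where $g_T$ is the Fisher information
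of $T$. Let $P$ and $E$ refer to the joint law in which $u$ has the density $\rho$. Then
\begin{align}
\label{eq:min}
L_K(T)=\min_F E\,|\sigma_\tau(u)-F(T,u)|^2
\end{align}
over Borel functions $F$, and the same holds for $\Delta_K$ with $E_u$ in place of $E$.

We use three standard facts: the local limit theorem (Bhattacharya and Rao (1976), Section
19), the theorem of Anscombe (1952), and the inequalities of Bernstein and Doob.

\begin{proposition}
\label{prop}
(i) For $t\ge2q$ the sum $S_t$ has a continuous density $f_{t,u}$, and
$t^{n/2}f_{t,u}(t\eta(u)+\sqrt t\,x)-\varphi_{G(u)}(x)\to0$ as $t\to\infty$, uniformly in
$x\in\R^n$ and $u\in U_1$.

(ii) If $\tau$ has gauge $\nu$ and $u\in U_0$, then $(S_\tau-\tau\eta(u))/\sqrt\tau$
converges in law under $P_u$ to the density $\varphi_{G(u)}$.

(iii) Uniformly in $u\in U_0$,
\begin{align*}
P_u(|S_t-t\eta(u)|>x\sqrt t)\le C\exp\{-c\min(x^2,x\sqrt t)\},
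\end{align*}
and for each $C_0$ every moment of $\Xi_K=K^{-1/2}\max_{t\le C_0K}|S_t-t\eta(u)|$ is
bounded in $K$.
\end{proposition}

The usual Fourier proof gives the uniformity in $u$ in (i). Indeed the densities $f_{q,u}$
are bounded in $L^2$ and relatively compact in $L^1$. Hence the $2q$-th powers of the
moduli of the characteristic functions have bounded integrals, and these moduli stay
uniformly below $1$ outside any neighborhood of the origin.

\section{Score and observed information}

The observed information at $\hu_t$ is $tI-H(\hu_t)w_t$ in an orthonormal frame. It lies
in the $k$-dimensional space $V(\hu_t)$, where $V(u)=\R I\oplus\mathrm{im}\,H^\circ(u)$.
Since $U$ is contractible, we can identify $V(u)$ with $\R\times\R^d$ by a smooth
orthonormal frame whose first element is $I/\sqrt m$. Then
$\Sigma(u)=H^\circ (H^\circ)\tp$ is a positive definite $d\times d$ matrix.

Put $\hK=K\nu(\hu_t)$ and define
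\begin{align*}
Y_t&=\hK^{-1/2}\{(t-\hK)I-H(\hu_t)w_t\},\\
z_t&=\hK^{1/2}g(u)^{-1/2}B(u)\tp(\eta(\hu_t)-\eta(u)).
\end{align*}
The coordinates of $Y_t=(s_t,a_t)$ are
\begin{align}
\label{eq:sa}
s_t=(m/\hK)^{1/2}(t-\hK-h\cdot w_t),\qquad a_t=-\hK^{-1/2}H^\circ w_t .
\end{align}
The vector $z_t$ is a function of $(\hu_t,u)$, and
$\hK^{-1/2}z_t=g(\hu_t)^{1/2}(\hu_t-u)+O(|\hu_t-u|^2)$. So $u\mapsto z_t$ is a
diffeomorphism on a ball of fixed radius around $\hu_t$. We denote its inverse by
$u(\hu_t,z)$.

Given a compact set $U_2\subset\{\rho>0\}$, a number $R>0$ and a sequence $\gamma_K\to0$,
let $\cE_t$ be the event that $S_t/t$ is in the tube and
\begin{align*}
\hu_t\in U_2,\qquad |w_t|\le R\hK^{1/2},\qquad |t/\hK-1|\le\gamma_K .
\end{align*}

\begin{theorem}
\label{th:score}
(i) For $u\in U_0$ and $S_t/t$ in the tube,
\begin{align}
\label{eq:score}
\sigma_t(u)=(\hK^{1/2}I+Y_t)z_t+O(|w_t|\,|\hu_t-u|^2).
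\end{align}

(ii) Under $P$, uniformly in $t$ and on $\cE_t$, the density of $(\hu_t,w_t)$ is
$(1+o(1))\rho(\hu)\varphi_{\hK I}(w)$.

(iii) Uniformly in $t$, on $\cE_t$ and for $|z|\le R$, the conditional density of $u$
given $X_1,\dots,X_t$, expressed in the coordinate $z$ through $u=u(\hu_t,z)$, is
$(1+o(1))\varphi_I(z)$. The same holds for a stopped sample on $\cE_\tau$.
\end{theorem}

\begin{proof}
We omit the subscript $t$. By (\ref{eq:coord}) and $B(\hu)\tp N(\hu)=0$,
\begin{align*}
\sigma(u)=t\hK^{-1/2}z+g(u)^{-1/2}(B(u)-B(\hu))\tp N(\hu)w .
\end{align*}
By Taylor's formula the last term is $-\hK^{-1/2}(H(\hu)w)z+O(|w||\hu-u|^2)$. This gives
(i).

For (ii) and (iii), let $\mathrm{KL}$ be the Kullback--Leibler divergence for one
observation. We have
\begin{align*}
l(u)-l(\hu)&=-t\,\mathrm{KL}(P_{\hu}\|P_u)+(\theta(u)-\theta(\hu))\cdot N(\hu)w\\
&=-\frac t2(u-\hu)\tp g(\hu)(u-\hu)+O(t|u-\hu|^3+|w||u-\hu|^2).
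\end{align*}
On $\cE_t$ the first line is at most $-ct|u-\hu|^2$ for all $u\in U_0$ and large $K$.
Laplace's method therefore gives, uniformly,
\begin{align}
\label{eq:laplace}
\int\rho(u)e^{l(u)-l(\hu)}du=(1+o(1))\rho(\hu)(2\pi/t)^{m/2}(\det g(\hu))^{-1/2}.
\end{align}
The conditional density of $u$ is proportional to $\rho e^{l}$, whether the sample size is
fixed or is a stopping time, and (iii) follows.

Since $f_{t,u}(S)=f_{t,\hu}(S)e^{l(u)-l(\hu)}$, the density of $S_t$ under $P$ is
(\ref{eq:laplace}) multiplied by
\begin{align*}
f_{t,\hu}(S)=(1+o(1))(2\pi t)^{-n/2}(\det G(\hu))^{-1/2}e^{-|w|^2/(2t)},
\end{align*}
where we used Proposition \ref{prop} (i). The Jacobian of (\ref{eq:coord}) is
$(1+o(1))t^m|\det[GB,N]|$, and $|\det[GB,N]|=(\det G\det g)^{1/2}$. Multiplying the three
factors proves (ii).
\end{proof}

\section{Lower bound for general stopping rules}

Let $\omega_k$ be the volume of the unit ball in $\R^k$, and put
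\begin{align*}
v(u)=\Big(\frac m{\nu(u)}\Big)^{1/2},\qquad
J(u)=\int_{\R^d}\varphi_{\Sigma(u)}(a)^{1/(1+p)}\,da .
\end{align*}
Both of our bounds are expressed by the quantity
\begin{align}
\label{eq:Lambda}
\Lambda(u)=\frac{J^{1+p}}{1+p}\Big(\frac v{\omega_k}\Big)^p
=(1+p)^{d(1+p)/2-1}
\left\{\frac{m(2\pi)^d\det\Sigma(u)}{\omega_k^2\,\nu(u)}\right\}^{1/k}.
\end{align}

\begin{theorem}
\label{th:lower}
Assume (A1) and (A2).

(i) Every family of stopping rules with gauge $\nu$ satisfies
\begin{align*}
\liminf_{K\to\infty}K^{1/(d+1)}L_K(\hu_\tau)\ge\int\Lambda(u)\rho(u)\,du>0 .
\end{align*}

(ii) Every conformal family satisfies $\liminf_{K\to\infty}L_K(\hu_\tau)>0$.
\end{theorem}

\begin{proof}
We first reduce the loss to a conditional variance of $Y_\tau$. By Proposition \ref{prop}
(ii) and (\ref{eq:coord}), the pair $(\hu_\tau,\hK^{-1/2}w_\tau)$ converges in law under
$P$ to the density $\rho(u)\varphi_I(w)$. Also $\tau/\hK\to1$ in probability, and we let
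$\gamma_K\to0$ so slowly that $P(|\tau/\hK-1|\le\gamma_K)\to1$. Write $\cE=\cE_\tau$ and
\begin{align*}
\bar Y(\hu)=(\bar s(\hu),\bar a(\hu))=E[Y_\tau\mid\hu_\tau=\hu,\ \cE].
\end{align*}

Restrict the expectation in (\ref{eq:min}) to $\cE$ and to the values $u=u(\hu_\tau,z)$
with $|z|\le R$. There the remainder in (\ref{eq:score}) is $O(K^{-1/2})$. The term
$\hK^{1/2}z$ is a function of $(\hu_\tau,z)$ and can be absorbed in $F$. By Minkowski's
inequality and Theorem \ref{th:score} (iii), for some function $\tilde F$,
\begin{align*}
\big(L_K^{1/2}+CK^{-1/2}\big)^2\ge(1-o(1))\int_{|z|\le R}
E\big[1_\cE|Y_\tau z-\tilde F(\hu_\tau,z)|^2\big]\varphi_I(z)\,dz .
\end{align*}
For each $z$ the expectation is least when $\tilde F=\bar Y(\hu_\tau)z$. With
$c_R=\int_{|z|\le R}z_1^2\varphi_I(z)dz$ we obtain
\begin{align}
\label{eq:reduce}
\big(L_K^{1/2}+CK^{-1/2}\big)^2\ge(c_R-o(1))\,
E\big[1_\cE|Y_\tau-\bar Y(\hu_\tau)|^2\big].
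\end{align}

We now prove (i). Define
\begin{align*}
\beta(u)=\Big(\frac{Jv}{\omega_k}\Big)^{1+p},\qquad
b(u,a)=\Big(\frac{\beta(u)}{\varphi_{\Sigma(u)}(a)}\Big)^{1/(k+2)},
\end{align*}
so that
\begin{align}
\label{eq:b}
\int b(u,a)^2\varphi_{\Sigma(u)}(a)\,da=\frac{\omega_k\beta(u)}{v(u)}=(1+p)\Lambda(u).
\end{align}
Put $b_t=b(\hu_t,a_t)$ and $r_t=|Y_t-\bar Y(\hu_t)|/\eps$. From
$r^2\ge b^2-(b^2-r^2)_+$ we get
\begin{align}
\label{eq:dual}
E[1_\cE r_\tau^2]\ge E[1_\cE b_\tau^2]-\sum_tE\big[1_{\cE_t}(b_t^2-r_t^2)_+\big].
\end{align}
The sum concerns the unstopped sequence, and we bound it uniformly in the function
$\bar Y$.

By Theorem \ref{th:score} (ii) we may, up to a factor $1+o(1)$, integrate all its terms
against the same density $\rho(\hu)\varphi_{\hK I}(w)$. Under this density $a$ has the
conditional density $\varphi_{\Sigma(\hu)}$ given $\hu$. For fixed $(\hu,w)$, formula
(\ref{eq:sa}) shows that $s_t$ runs through an arithmetic progression of step
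$v(\hu)/\sqrt K$. The summand is a unimodal function of $s_t$, so its sum over $t$ is at
most
\begin{align}
\label{eq:sum}
\frac{\sqrt K}{v}\int\Big(b^2-\frac{(s-\bar s)^2+|a-\bar a|^2}{\eps^2}\Big)_+ds
+b^2\,1\{|a-\bar a|\le\eps b\}.
\end{align}
On $\cE_t$ the variable $a$ stays in a bounded set, on which $b$ and $\varphi_\Sigma$ are
uniformly continuous and bounded above and below. The second term of (\ref{eq:sum})
therefore contributes $O(\eps^d)$. The first vanishes unless $|a-\bar a|=O(\eps)$, so we
may evaluate $b$ and $\varphi_\Sigma$ at $\bar a$, at the cost of factors $1+o(1)$. Now
\begin{align*}
\int_{\R^k}(b^2-|y|^2/\eps^2)_+\,dy=\frac p{1+p}\,\omega_k\eps^kb^{k+2},\qquad
\varphi_\Sigma b^{k+2}=\beta,\qquad \eps^k\sqrt K=1 .
\end{align*}
Together with (\ref{eq:b}), this shows that the sum in (\ref{eq:dual}) is at most
$p\int\Lambda\rho\,du+o(1)$.

By the convergence in law noted at the beginning, the lower limit of $E[1_\cE b_\tau^2]$
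is at least the integral of $b(u,-H^\circ w)^2\rho(u)\varphi_I(w)$ over
$u\in\mathrm{int}\,U_2$, $|w|<R$. As $R\to\infty$ and these interiors exhaust
$\{\rho>0\}$, the integral tends to $(1+p)\int\Lambda\rho\,du$, and $c_R\to1$. Since
$K^{-1/2}=o(\eps)$, assertion (i) follows from (\ref{eq:reduce}) and (\ref{eq:dual}).

We next prove (ii). Add the condition $|t-K\tilde\nu(S_t/t)|\le R$ to $\cE_t$. The proof
of (\ref{eq:reduce}) is unchanged, and we can fix $R$ and $U_2$ so that $P(\cE)\ge1/2$ for
large $K$. For fixed $(\hu,w)$ the function $t\mapsto t-K\tilde\nu(\eta(\hu)+Nw/t)$ has
derivative $1+O(K^{-1/2})$ on the relevant interval. Hence only a bounded number of
integers $t$ satisfy the added condition, and Theorem \ref{th:score} (ii) gives
\begin{align*}
P\big(\cE,\ |Y_\tau-\bar Y(\hu_\tau)|\le r\big)
\le\sum_tP\big(\cE_t,\ |a_t-\bar a(\hu_t)|\le r\big)\le Cr^d .
\end{align*}
Choose $r$ with $Cr^d=1/4$. Then the expectation in (\ref{eq:reduce}) is at least $r^2/4$,
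which proves (ii).
\end{proof}

\section{Construction of stopping rules}

The exponent in Theorem \ref{th:lower} has a simple interpretation. The $k$-dimensional
vector $Y_t$ stays in a bounded region for about $\sqrt K$ steps. If each step offers an
independent random target, one of the targets will be within a distance of about
$(\sqrt K)^{-1/k}=\eps$. The next theorem shows that the successive values of the m.l.e.\
can supply the targets.

\begin{theorem}
\label{th:upper}
Assume (A1) and (A2), and let $\nu$ be any smooth positive function.

(i) For every $\delta>0$ there are nonrandomized bounded stopping times $\tau=\tau_K$ such
that
\begin{align}
\label{eq:size}
\sup_{u\in U_0}E_u[(\tau-K\nu(u))^2]=O(K)
\end{align}
and, for all large $K$ and all $u\in U_0$,
\begin{align*}
K^{1/(d+1)}\Delta_K(u;\hu_\tau)\le(1+\delta)(1+p)^{1+p}\Lambda(u).
\end{align*}

(ii) Let $\tilde u_t$ be $\hu_t$ rounded down to the lattice $(\eps/K)\mathbb Z^m$. There
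are nonrandomized bounded stopping times satisfying (\ref{eq:size}) and
$L_K(\tilde u_\tau)=O(K^{-1/(d+1)})$.
\end{theorem}

\begin{proof}
We define the rule from a random table, compute its mean loss, and then fix the table.

\medskip\noindent
\textit{The targets.}
Fix $\delta'\in(0,1)$ and $A\ge1$. Let $\chi$ be a continuous probability density on $\R$
with compact support and $\chi\ge1-\delta'$ on $[0,1]$. For $y=(s,a)\in\R^k$ define the
probability densities
\begin{align*}
\tilde\lambda_u(y)&=(1-\delta')\frac{\chi(s/v(u))}{v(u)}\varphi_{(1+p)\Sigma(u)}(a)
+\delta'c_0(1+|y|)^{-k-5},\\
\lambda_u(s,a)&=A^{-1}\tilde\lambda_u(s/A,a),
\end{align*}
where $c_0$ is a normalizing constant. For $0<\alpha<1$ let $D_u(y,\alpha)$ be the ball
with center $y$ and $\lambda_u$-probability $\alpha$, and let $D_u(y,1)=\R^k$. If $\xi$
has the density $\lambda_u$, $u\in U_1$, then
\begin{align}
\label{eq:moment}
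E\big[|\xi-y|^3\,\big|\,\xi\in D_u(y,\alpha)\big]\le C\alpha^{3p/2}(1+|y|)^C .
\end{align}
Indeed $\lambda_u\ge c(1+|y|)^{-k-5}$ on the unit ball around $y$. If
$\alpha\le c\omega_k(1+|y|)^{-k-5}$, the radius of $D_u(y,\alpha)$ is at most
$C\{\alpha(1+|y|)^{k+5}\}^{1/k}$. Otherwise we bound the conditional moment by the
unconditional one, which is at most $C(1+|y|)^3$. Both cases give (\ref{eq:moment}).

Moreover $\lambda_u$ is continuous and positive. So as $\alpha\to0$ the conditional law of
$\alpha^{-1/k}(\xi-y)$ tends, locally uniformly in $(u,y)$, to the uniform law on the ball
of volume $1/\lambda_u(y)$. The second moment of this law is
\begin{align}
\label{eq:ball}
(1+p)^{-1}(\omega_k\lambda_u(y))^{-p}.
\end{align}

\medskip\noindent
\textit{The rule.}
Let $0<\zeta\le\eps/K$, and divide $\R^m$ into the half-open cubes of the lattice
$\zeta\mathbb Z^m$. For each of the finitely many cubes $Q$ meeting $U_1$, choose
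$u_Q\in Q\cap U_1$ and draw a target $\xi_Q$ from $\lambda_{u_Q}$. The targets are
independent of each other and of the data. Put
\begin{align*}
t_1=\lfloor K\inf_{U_1}\nu\rfloor,\qquad W=\lceil A\sqrt K\rceil,\qquad
\alpha_j=\min\Big\{1,\frac{1+p}{W-j}\Big\}\quad(0\le j<W).
\end{align*}
If $S_{t_1}/t_1$ is outside the tube, stop at $t_1$. Otherwise continue to
$t_2=\lceil K\nu(\hu_{t_1})\rceil$. Call a time $t>t_2$ \textit{fresh} if the cube
containing $\hu_t$ contains no $\hu_{t'}$ with $t_2<t'<t$, and denote the fresh times by
$t_{(0)}<t_{(1)}<\cdots$. At $t=t_{(j)}$, $j<W$, with $\hu_t\in Q$, stop if
\begin{align}
\label{eq:rule}
\xi_Q\in D_{u_Q}(Y_t,\alpha_j).
\end{align}
Stop in any case when $t>t_2$ and $S_t/t$ is outside the tube, or when $t=t_2+2MW$. The
integer $M$ is chosen below and does not depend on $K$.

For every table and large $K$ we have $\tau\le C_0K$ with $C_0=2\sup_{U_1}\nu$, and
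(\ref{eq:size}) follows from Proposition \ref{prop} (iii). All estimates below are uniform
in $u\in U_0$ and $\zeta\le\eps/K$.

\medskip\noindent
\textit{The number of fresh times.}
Call $t'<t\le C_0K$ a collision if both sample means are in the tube and $\hu_{t'},\hu_t$
lie in the same cube. The function $u'\mapsto B(u')\tp(S_t-t\eta(u'))$ then has Lipschitz
constant $O(K)$. Subtracting the likelihood equations at the two times, we see that a
collision implies
\begin{align}
\label{eq:coll}
\big|B(\hu_{t'})\tp\{S_t-S_{t'}-(t-t')\eta(\hu_{t'})\}\big|\le C\eps .
\end{align}
Condition on the data up to $t'$ and put $i=t-t'$. Suppose $i\ge q$. The increment has a
density at most $Ci^{-n/2}$, and except with probability $K^{-2}$ it lies within
$\sqrt i\log^2K$ of its mean. So (\ref{eq:coll}) has probability at most
\begin{align}
\label{eq:small}
C\eps^mi^{-m/2}(\log K)^{2n}+K^{-2}.
\end{align}
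Suppose $i<q$. If $q$ independent copies of the increment all satisfy (\ref{eq:coll}),
their sum satisfies an inequality of the same form. So the $q$-th power of the probability
is bounded by (\ref{eq:small}) with $iq$ in place of $i$. As $m\ge2$, the sum of all these
probabilities over $i\le2W$ is at most $K^{-c_1}$ for some $c_1>0$ and all large $K$.

Divide the times after $t_2$ into $M$ blocks of length $2W$. Given the past, the expected
number of collisions within a block is at most $2WK^{-c_1}$, so this number exceeds $W$
with conditional probability at most $2K^{-c_1}$. A block which stays in the tube and has
at most $W$ collisions visits at least $W$ cubes. Let $\Omega_K$ be the event, defined for
the unstopped sequence, that
\begin{align*}
\Xi_K\le\log K\qquad\text{and}\qquad t_{(W-1)}\le t_2+2MW .
\end{align*}
The first condition keeps $S_t/t$ in the tube for $t_1\le t\le C_0K$. Taking $M>6/c_1$ we
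obtain $P_u(\Omega_K^c)=O(K^{-6})$. The estimate for the first block also gives
\begin{align}
\label{eq:fresh}
\max_{j<W}|t_{(j)}-t_2-j|=o_p(W).
\end{align}

\medskip\noindent
\textit{The mean loss.}
We approximate the score by
\begin{align}
\label{eq:F}
F(\hu,u)=(\hK^{1/2}I+\xi_Q)z,\qquad \hu\in Q\cap U_1,
\end{align}
where $\xi_Q$ is read as a matrix in $V(\hu)$. We put $F=0$ if $\hu\notin U_1$, and also
if $\hu$ is one of the countably many atoms of the laws of the $\hu_t$. These atoms do not
depend on $u$, and by (A1) they almost surely do not occur inside the tube for $t\ge q$.
Let
\begin{align*}
\Gamma(u)=E_u|\sigma_\tau(u)-F(\hu_\tau,u)|^2
\end{align*}
be computed with the table fixed. Then $\Delta_K(u;\hu_\tau)\le\Gamma(u)$. We write
$E_\xi$ for the mean over the table.

The targets have bounded fourth moments, a path meets at most $C_0K$ of them, and
$|z|\le C\sqrt K$. Hence $E_\xi E_u|\sigma_\tau-F|^4\le CK^4$. By the Cauchy--Schwarz
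inequality, $\Omega_K^c$ contributes $O(K^{-1})=o(\eps^2)$ to $E_\xi\Gamma(u)$. On
$\Omega_K$, formula (\ref{eq:score}) gives
\begin{align*}
\sigma_\tau-F=(Y_\tau-\xi)z_\tau+O(K^{-1/2}\log^3K),
\end{align*}
where $\xi$ is the target at the stopping time. The remainder is $o(\eps)$. It therefore
suffices to find the limit of the mean of
\begin{align*}
Z_K=\eps^{-2}|(Y_\tau-\xi)z_\tau|^2\,1_{\Omega_K}.
\end{align*}

Condition on a data sequence in $\Omega_K$. The cubes at the fresh times are distinct, so
the tests (\ref{eq:rule}) are independent and succeed with the probabilities $\alpha_j$.
Since $\alpha_{W-1}=1$, we have $\tau=t_{(\iota)}$ for an index $\iota$ whose law does not
depend on the data:
\begin{align*}
\Pr(\iota\ge j)=\prod_{i<j}(1-\alpha_i)\le\Big(\frac{W-j+1}{W+1}\Big)^{1+p}.
\end{align*}
The product shows that $\iota/W$ converges in law to the density $(1+p)(1-x)^p$ on
$(0,1)$. The inequality shows that $\Pr(W\alpha_\iota>x)\le Cx^{-1-p}$. Given the data and
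$\iota$, the target $\xi$ follows $\lambda_{u_Q}$ conditioned on
$D_{u_Q}(Y_\tau,\alpha_\iota)$. On $\Omega_K$ we have $|Y_t|+|z_t|\le C(1+\Xi_K)$ for
$t_2\le t\le t_2+2MW$. Thus (\ref{eq:moment}) yields
\begin{align*}
E_\xi E_u[Z_K^{3/2}]\le C\,E[(W\alpha_\iota)^{3p/2}]\;E_u[(1+\Xi_K)^C]\le C,
\end{align*}
because $3p/2<1+p$. So $Z_K$ is uniformly integrable.

Let the true parameter run through any sequence in $U_0$ converging to $u$. By Donsker's
theorem and the delta method, $(z_{t_2},s_{t_2},a_{t_2})$ converges to a centered normal
vector $(z,s_0,a)$. Its law is continuous in $u$ and does not depend on $A$. The
covariances of $z$ and $a$ are $I$ and $\Sigma(u)$. Moreover $z$ is independent of
$(s_0,a)$: it is the tangential component of the endpoint of the limiting Brownian path,
while $(s_0,a)$ is a linear function of the normal component and of the Brownian bridge.

Between $t_2$ and $t_2+2MW$ the centered sum changes by $O_p(K^{1/4})$. So do $w_t$ and
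$\hK$, while $\hu_t$ changes by $O_p(K^{-3/4})$. By (\ref{eq:sa}) and (\ref{eq:fresh}),
\begin{align*}
z_\tau=z_{t_2}+o_p(1),\quad a_\tau=a_{t_2}+o_p(1),\quad
s_\tau=s_{t_2}+Av(u)\frac\iota W+o_p(1).
\end{align*}
When $\iota/W\to x<1$ we have $\eps^{-2}\alpha_\iota^p\to\{(1+p)/(A(1-x))\}^p$. Using
(\ref{eq:ball}) and the identity $E|yz|^2=|y|^2$ for a fixed matrix $y$, we conclude that
\begin{align}
\label{eq:limit}
\eps^{-2}E_\xi\Gamma(u)\to\Big(\frac{1+p}{\omega_k}\Big)^p
\int_0^1E\big[\tilde\lambda_u(s_0/A+v(u)x,\,a)^{-p}\big]\,dx,
\end{align}
uniformly in $u\in U_0$ and $\zeta\le\eps/K$.

The function $\tilde\lambda_u(y)^{-p}$ is continuous and grows at most polynomially in
$y$. So as $A\to\infty$ we may delete $s_0/A$ from (\ref{eq:limit}), uniformly in $u$.
Since $\varphi_{(1+p)\Sigma}=\varphi_\Sigma^{1/(1+p)}/J$, the result is at most
\begin{align*}
(1-\delta')^{-2p}\Big(\frac{(1+p)v}{\omega_k}\Big)^pJ^{1+p}
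=(1-\delta')^{-2p}(1+p)^{1+p}\Lambda(u).
\end{align*}
Choose $\delta'$ small and then $A$ large. For all large $K$, all $u\in U_0$ and all
$\zeta\le\eps/K$,
\begin{align}
\label{eq:mean}
E_\xi\Gamma(u)\le(1+\delta/2)(1+p)^{1+p}\Lambda(u)\,\eps^2 .
\end{align}

\medskip\noindent
\textit{Choice of the table.}
To prove (i), fix $K$ and let $\zeta\to0$. For a given path,
$\Phi=|\sigma_\tau-F|^2$ depends only on the targets of the cubes containing non-atomic
values $\hu_t$, $t\le C_0K$. Two independent paths almost surely have no such value in
common, so they use disjoint sets of cubes for all small $\zeta$. The variance of
$\Gamma(u)$ over the table is the mean, over two independent paths, of
$\mathrm{Cov}_\xi(\Phi,\Phi')$. Since $E_\xi\Phi^2\le C_K(1+\Xi_K^4)$ with $C_K$
independent of $\zeta$, this variance tends to zero by dominated convergence.

Next write $\Gamma(u)$ as an integral against the likelihood of the first
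$\lfloor C_0K\rfloor$ observations and differentiate in $u$. The supremum of this
likelihood over a compact parameter set integrates every polynomial. Hence $\Gamma$ is
Lipschitz on $U_0$, with a constant whose mean over the table is bounded as $\zeta\to0$.
Using a finite net of $U_0$, we find that $\sup_{U_0}|\Gamma-E_\xi\Gamma|\to0$ in
probability. As $\Lambda$ is bounded below on $U_0$, (\ref{eq:mean}) shows that some
$\zeta$ and some table satisfy (i).

To prove (ii), take $\zeta=\eps/K$ and replace $\hu$ by $u_Q$ on the right-hand side of
(\ref{eq:F}). The result is a function of $(\tilde u_\tau,u)$, which we take to be zero on
cubes not meeting $U_1$. On $\Omega_K$ it differs from $F$ by at most
$C(K+\sqrt K|\xi|)\zeta$, and this has mean square $O(\eps^2)$ because
$E_\xi E_u|\xi|^2\le CK$. The estimate on $\Omega_K^c$ is unchanged. So the mean of
$L_K(\tilde u_\tau)$ over the table is $O(\eps^2)$, and some table does at least as well
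as the mean.
\end{proof}

Theorems \ref{th:lower} and \ref{th:upper} determine the least loss asymptotically within
the factor $(1+p)^{1+p}$. This factor is $4$ for $d=1$, is less than $1.47$ for $d\ge5$,
and tends to $1$ as $d\to\infty$.

\section{Estimators of finite precision}

One might try to obtain the same gain under a conformal rule, by overwriting the last
digits of the estimator with a code for the ancillary statistic. The following theorem
shows that this is impossible at the precision of Theorem \ref{th:upper} (ii). It also
shows that at this precision no change of estimator improves the order.

\begin{theorem}
\label{th:digits}
Assume (A1) and (A2), and let $\tau$ have gauge $\nu$. Let $T_K$ be any statistic of the
stopped sample with values in $K^{-1-1/(2d+2)}\mathbb Z^m$ such that
$T_K-u=O_p(K^{-1/2})$ under every $P_u$, $u\in U_0$.

(i) We have $\liminf_{K\to\infty}K^{1/(d+1)}L_K(T_K)>0$.

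(ii) If $\tau$ is conformal, then
$\liminf_{K\to\infty}K^{\frac m{m+d}\cdot\frac1{d+1}}L_K(T_K)>0$.
\end{theorem}

\begin{proof}
Let $U_2$ be a closed ball in $\{\rho>0\}$. For $u\in U_2$ put $u_0=u$, and let
$u_1,\dots,u_m$ be obtained from $u$ by adding $K^{-1/2}$ to one coordinate. Let $\cE$ be
the event
\begin{align*}
|\tau/K-\nu(u)|\le\nu(u)/2,\quad |S_\tau-\tau\eta(u)|\le R\sqrt K,\quad
|T_K-u|\le R/\sqrt K .
\end{align*}
In case (ii) we also require $|\tau-K\tilde\nu(S_\tau/\tau)|\le R$. By Fatou's lemma we
can fix $R$ so that the average of $P_u(\cE)$ over $U_2$ is at least $3/4$ for large $K$.

On $\cE$ the differences $l_\tau(u)-l_\tau(u_i)$ are bounded. With
$F(T_K,u)=E_u[\partial l_\tau(u)\mid T_K]$, a change of measure gives
\begin{align*}
\int_{U_2}E_u\big[1_\cE|\partial l_\tau(u_i)-F(T_K,u_i)|^2\big]du\le CL_K(T_K),
\qquad i=0,\dots,m.
\end{align*}
Put $e=C'L_K(T_K)^{1/2}+K^{-1/2}$ with $C'$ large. By Chebyshev's inequality there is a
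point $u\in U_2$, depending on $K$, such that
\begin{align}
\label{eq:half}
P_u\big(\cE,\ |\partial l_\tau(u_i)-F(T_K,u_i)|\le e\ \text{ for }i=0,\dots,m\big)
\ge\frac12 .
\end{align}

On $\cE$ the statistic $T_K$ takes at most $C(\sqrt K/\eps)^m$ values. Fix one of them. We
estimate the measure of the set of $(t,S_t)$ compatible with it in (\ref{eq:half}), using
counting measure for $t$. Write
\begin{align*}
S_t-t\eta(u)=GBg^{-1}y+N(w'+w''),\qquad w'\perp\ker H^\circ,\quad w''\in\ker H^\circ .
\end{align*}
Then $y=\partial l_t(u)$ is confined to a ball of radius $e$ in $\R^m$, and $w''$ to a
ball of radius $C\sqrt K$ in $\R^{n-m-d}$.

Consider the matrix with the columns $\sqrt K(\partial l_t(u_i)-\partial l_t(u))$,
multiplied by $g^{-1/2}$ on both sides. It lies within $Ce\sqrt K$ of a fixed matrix. By
Taylor's formula it equals
\begin{align*}
Hw'-tI_K+(\text{a linear function of }y,w'')+O(1),
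\end{align*}
where $I_K=I+O(K^{-1/2})$ does not depend on the data. By (A2) the linear map
$(t,w')\mapsto Hw'-tI_K$ is injective, with least singular value bounded below. So for
fixed $(y,w'')$ the pair $(t,w')$ is confined to a ball of radius $Ce\sqrt K$, where
$e\sqrt K\ge1$. Such pairs have measure at most $C(e\sqrt K)^{d+1}$. In case (ii) each
$(y,w',w'')$ allows a bounded number of values of $t$, as in the proof of Theorem
\ref{th:lower} (ii), and the measure is at most $C(e\sqrt K)^d$.

The density of $S_t$ is at most $CK^{-n/2}$ for these $t$. Multiplying the bounds, we see
that (\ref{eq:half}) implies
\begin{align*}
\eps^{-m}e^{m+d+1}\sqrt K\ge c\quad\text{in case (i)},\qquad
\eps^{-m}e^{m+d}\ge c\quad\text{in case (ii)}.
\end{align*}
By (\ref{eq:kp}) these give $e\ge c\eps$ and $e\ge c\eps^{m/(m+d)}$, respectively. Since
$K^{-1/2}=o(\eps)$, both assertions follow.
\end{proof}

\section{Sufficiency in continuous time}

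The proof of Theorem \ref{th:lower} counts the opportunities to stop. When they form a
continuum, the loss can disappear altogether. Let $X(t)$ be a Wiener process in $\R^n$
with unit covariance and drift $\theta(u)$, and suppose that the embedded submanifold
$\theta(U)$ is a closed subset of $\R^n$. The m.l.e.\ $\hu_t$ is the parameter of a point
of $\theta(U)$ nearest to $X(t)/t$, chosen measurably. No condition on the curvature is
needed.

\begin{theorem}
\label{th:cont}
In this model, for every bounded stopping time $\tau_*$ and every $\delta>0$ there is a
stopping time $\tau$ with $\tau_*\le\tau\le\tau_*+\delta$ for which $\hu_\tau$ is
sufficient for the stopped experiment.
\end{theorem}

\begin{proof}
Almost every point of $\R^n$ has a unique nearest point on $\theta(U)$ and, by Sard's
theorem, is not a focal point. By the inverse function theorem the nearest point map is
then a smooth submersion on an open set $O$ of full measure. Let $y_t$ be the first
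coordinate of $\hu_t$, and put $Z_t=(t,X(t))$. The measures $P_u$ are equivalent on
bounded time intervals, so we work under one of them.

At a positive stopping time $\tau'$ with finitely many values, $X(\tau')/\tau'\in O$
almost surely, and so $y$ is continuous near $\tau'$. Also $y_{\tau'+r}\ne y_{\tau'}$
almost surely for each $r>0$, since the level sets of a submersion are null sets.

Let $\tau_0$ be the first multiple of $\delta/2$ exceeding $\tau_*$, and let
$\delta_0=\delta/2$. We construct finitely valued stopping times $\tau_j$, numbers
$0<\delta_j\le\delta_{j-1}/2$ and continuous maps $F_j:\R\to\R^{n+1}$ such that
$\tau_{j-1}\le\tau_j\le\tau_{j-1}+\delta_{j-1}/2$ and, with probability at least
$1-2^{-j}$,
\begin{align}
\label{eq:nest}
|Z_t-F_j(y_t)|<2^{-j}\qquad\text{for all }t\in[\tau_j,\tau_j+\delta_j].
\end{align}

Suppose that $\tau_{j-1}$ and $\delta_{j-1}$ are given, and put $e=2^{-j}/4$. Take a ball
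containing $Z_{\tau_{j-1}}$ with probability at least $1-e$, and a continuous curve
$\Psi:\R\to\R^{n+1}$ of period $1$ passing within $e$ of each point of the ball. Choose
$r\le\delta_{j-1}/2$ so that, with probability at least $1-e$, both $X(t)/t\in O$ and
$|Z_t-Z_{\tau_{j-1}}|<e$ hold on $[\tau_{j-1},\tau_{j-1}+r]$. Then choose $A$ so that
$A|y_{\tau_{j-1}+r}-y_{\tau_{j-1}}|>1$ with probability at least $1-e$, and put
$F_j(y)=\Psi(Ay)$.

With probability at least $1-3e$, the function $Ay_t$ covers a full period on this
interval, and $|Z_t-F_j(y_t)|<2^{-j}$ holds on a nonempty open subset of it. Let $\tau_j$
be the first point of an equally spaced finite grid of the interval at which this
inequality holds, or the right endpoint if there is none. For a fine grid the inequality
holds at $\tau_j$ with probability greater than $1-2^{-j}$. By continuity at $\tau_j$, a
small $\delta_j$ gives (\ref{eq:nest}).

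The increasing limit $\tau=\lim\tau_j$ is a stopping time and belongs to all the intervals
$[\tau_j,\tau_j+\delta_j]$. By the Borel--Cantelli lemma, $Z_\tau=\lim_jF_j(y_\tau)$
almost surely. The likelihood $\exp\{\theta(u)\cdot X(\tau)-\tau|\theta(u)|^2/2\}$ is
therefore a function of $\hu_\tau$ and $u$, which proves sufficiency.
\end{proof}

\section{Examples}

\subsection{Parallel von Mises--Fisher models}

Let each observation consist of $j\ge2$ independent von Mises--Fisher directions on
$S^{m_0}$, with unknown mean directions and a common known concentration $r$. Then
$m=jm_0$, and we take for $U$ a product of coordinate patches. Condition (A1) holds because
the sample space is compact and the Fourier transform of the surface measure of a sphere
decays at a polynomial rate.

Let $r^\dagger$ be the mean resultant length, and put
$\gamma^2=(dr^\dagger/dr)/r^{\dagger2}$. In each factor $g$ is $rr^\dagger$ times the round
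metric, and $N$ is $(dr^\dagger/dr)^{1/2}$ times the mean direction. Hence
\begin{align*}
Hw=-\gamma\,\mathrm{diag}(w_1I_{m_0},\dots,w_jI_{m_0}),\qquad d=j-1,\qquad
\det\Sigma=(m_0\gamma^2)^{j-1}.
\end{align*}
Each factor is totally $e$-umbilic. For the product, every conformal rule leaves an
average loss bounded away from zero, while the least order is $K^{-1/j}$. For two angles
($j=2$, $m_0=1$) and $\nu=1$, the asymptotic lower and upper bounds are
\begin{align*}
\frac{2\gamma}{\sqrt{\pi K}}\qquad\text{and}\qquad\frac{8\gamma}{\sqrt{\pi K}} .
\end{align*}

\subsection{Normal nonlinear regression}

Let $X_1$ be normal with mean $\theta(u)$ and unit covariance. Then $H$ is the Euclidean
second fundamental form of $\theta(U)$. A hypersurface without umbilic points has $d=1$,
so the least order is $K^{-1/2}$ in every dimension. For a surface in $\R^3$ with
principal curvatures $\kappa_1\ne\kappa_2$, formula (\ref{eq:Lambda}) becomes
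\begin{align*}
\Lambda=|\kappa_1-\kappa_2|\Big(\frac2{\pi\nu}\Big)^{1/2}.
\end{align*}
At the other extreme, $\theta(u)=(u,(u^au^b)_{a\le b})$ with $m\ge2$ has the largest
possible rank $d=m(m+1)/2-1$. Its least order is $K^{-2/(m(m+1))}$ in discrete time. Under
continuous observation Theorem \ref{th:cont} reduces the loss of the same model to zero.

\section{Discussion}

A conformal rule makes one component of the observed information nearly a smooth function
of the m.l.e. The rule of Section 5 makes the whole matrix nearly a function of the
m.l.e., and this function varies on a scale far below the standard error. The fluctuation
of the sample size is still of order $\sqrt K$. The gain matters when only the estimates
are kept, as in the pooling of separate samples studied by Liu and Ihler (2014). An
analyst who knows the table can recover the score of each sample from its m.l.e.\ by
(\ref{eq:F}), with mean square error $O(K^{-1/(d+1)})$.

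Several questions remain. We have not determined the exact constant between $\Lambda$ and
$(1+p)^{1+p}\Lambda$. The lower bounds concern the loss averaged with an arbitrary
continuous weight of compact support, and they do not exclude a smaller loss at
exceptional parameter values. The tables are obtained by an existence argument, and an
explicit table of the optimal order would be of interest. Finally, (A1) excludes lattice
models and (A2) excludes points where the rank of the curvature changes.

\end{document}
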